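# The Stein Problem for a Single Selected Mean: An Admissibility Criterion for Almost Every Covariance Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** The largest coordinate of a $p$-variate normal vector is the usual estimator of the mean of that coordinate. We determine when it is admissible under squared error loss, for every positive definite covariance matrix outside an explicit null set. The matrix is assumed known up to a scale factor, which is either known or estimated by an independent chi-square variable. For a set $A$ of coordinates, regress each remaining coordinate on those in $A$ and add up the regression coefficients. Provided that no such sum equals one, the estimator is inadmissible if and only if some $A$ with at most $p-3$ elements gives both a sum above one and a sum below one. Among these matrices, inadmissibility first occurs at $p=4$, and at $p=5$ when the variances are equal. In the inadmissible case we construct a scale equivariant estimator whose risk is strictly smaller at every parameter value.

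*Key words and phrases:* Admissibility, Blyth's method, discontinuous estimator, integral inequality, selected mean, Stein problem, unknown variance, winner's curse.

## 1. Introduction

Stein (1956) and James and Stein (1961) showed that the usual estimator of three or more normal means can be uniformly improved, although that of one fixed mean cannot. Improvements are commonly found from a differential inequality, which requires a smooth correction. For unknown variance, Kubokawa (2009) removed this requirement by integrating the shrinkage function over the scale. Mikkelsen and Hansen (2018) gave a version of the Stein identity for estimators with jumps. Jumps arise naturally when the data decide which mean is to be estimated, and the basic problem of that kind is the subject of this paper.

Let $Z=(Z_1,\dots,Z_p)^t$ and $S$ be independent, with
$$Z\sim\mathcal N_p(\mu,\sigma^2\Sigma),\qquad S/\sigma^2\sim\chi^2_n,\qquad n\ge1 .$$
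Here $\Sigma$ is a known positive definite matrix, while $\mu\in\mathbb R^p$ and $\sigma^2>0$ are unknown. For example, the $Z_i$ may be least squares estimates of competing treatment effects in a linear model. Let $J$ be the index of the largest $Z_i$. An estimator $\delta(Z,S)$ of the selected mean $\mu_J$ has the risk $E[(\delta-\mu_J)^2]/\sigma^2$. The usual estimator $Z_J$ is biased upward. We ask whether it can be corrected without raising the risk somewhere.

The problem goes back to Stein (1964), who showed that $Z_J$ is admissible and minimax for two independent populations with a common known variance. Sackrowitz and Samuel-Cahn (1986) showed that minimaxity fails for three or more. Other estimators were proposed by Cohen and Sackrowitz (1982), Hwang (1993) and Efron (2011); see Fuentes, Casella and Wells (2018) for a review. As we recall it, this literature also credits unpublished work of L. D. Brown with admissibility for any number of independent populations, and we claim no novelty for that case. Correlated observations have been treated in work on confidence intervals and conditional inference, notably by Andrews, Kitagawa and McCloskey (2024) and Zrnic and Fithian (2024). We know of no earlier admissibility criterion for general $\Sigma$, and of no earlier example in this model in which $Z_J$ is inadmissible.

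To state the criterion, for $A\subset\{1,\dots,p\}$ and $i\notin A$ put
$$c_{i|A}=\Sigma_{iA}\Sigma_{AA}^{-1}\mathbf 1,\qquad e_{i|A}=1-c_{i|A},$$
with $c_{i|\emptyset}=0$. Thus $c_{i|A}$ is the sum of the slopes in the regression of $Z_i$ on $(Z_a)_{a\in A}$. Call $\Sigma$ *regular* if every $e_{i|A}$ is nonzero. The regular matrices form an open set of full measure, because $\det(\Sigma_{AA})e_{i|A}$ is a polynomial that equals one at the identity. Call a set $A$ *mixed* if
$$c_{i|A}<1<c_{k|A}\quad\text{for some } i,k\notin A .$$
We prove that, for every regular $\Sigma$,
$$Z_J\text{ is inadmissible}\iff\text{there is a mixed set }A\text{ with }|A|\le p-3. \tag{1.1}$$
The criterion is the same for all $n\ge1$ and for known $\sigma^2$. Correlation and selection together can therefore produce a Stein phenomenon for a single real quantity. We do not settle the non-regular matrices, and we make no claim about the size of the improvement.

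Section 2 reduces inadmissibility to two integral inequalities, and solves them with the help of a random path that escapes to infinity through the sets where coordinates are tied. Section 3 constructs such a path from a mixed set. Section 4 proves admissibility in the remaining regular cases, and Section 5 gives examples.

The guiding idea is the connection between admissibility and recurrence due to Brown (1971); see also Johnstone and Lalley (1984). The use of flows and random paths to establish transience comes from Lyons (1983) and Benjamini, Pemantle and Peres (1998). The averaging over the scale in Lemma 1 was suggested by the integral in Kubokawa (2009). No theorem from these papers is needed in the proofs.

## 2. Integral Inequalities for the Improvement

### 2.1. Canonical form

Throughout Sections 2–4, $\Sigma$ is regular. The letters $C$ and $c$ denote positive constants that may change from line to line. We write $A+i$ for $A\cup\{i\}$, and $B(z,r)$ for the closed ball with center $z$ and radius $r$.

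Choose a basis $v_1,\dots,v_p$ of $\mathbb R^p$ with $\Sigma_{ij}=v_i\cdot v_j$. Then $Z_i=v_i\cdot X$ and $\mu_i=v_i\cdot\theta$, where $X\sim\mathcal N_p(\theta,\sigma^2I_p)$. The risk of $Z_J-h(X,S)$ minus that of $Z_J$ is
$$\Delta=\sigma^{-2}E\left[h^2-2h\,v_J\cdot(X-\theta)\right]. \tag{2.1}$$

Define the gaps, the active set and the tie cones by
$$d_i(x)=\max_j v_j\cdot x-v_i\cdot x,\qquad A(x)=\{i:d_i(x)=0\},\qquad K_A=\{x:A\subset A(x)\}.$$
Each $K_A$ is a closed convex cone. The cone $K_{\{a\}}$ has nonempty interior, and $J(x)=a$ there.

Let $V_A$ be the span of $\{v_a:a\in A\}$. Let $u_A$ be the vector of $V_A$ with $v_a\cdot u_A=1$ for all $a\in A$, and put $u_\emptyset=0$. For unit vectors $v_a$, this is the equiangular direction of Efron, Hastie, Johnstone and Tibshirani (2004). We say that $x$ *ties* $A$ if $v_a\cdot x$ is the same for all $a\in A$. Any vector of $V_A$ that ties $A$ is a multiple of $u_A$.

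For $i\notin A$ we have $v_i\cdot u_A=c_{i|A}$. Hence, inside $K_A$, the gap $d_i$ changes at the rate $e_{i|A}$ in the direction $u_A$. If $\bar v_i$ denotes the component of $v_i$ orthogonal to $V_A$, then
$$u_{A+i}=u_A+e_{i|A}\frac{\bar v_i}{|\bar v_i|^2},\qquad e_{l|A+i}=e_{l|A}-e_{i|A}\frac{\bar v_l\cdot\bar v_i}{|\bar v_i|^2}. \tag{2.2}$$
By regularity and the first identity, every $v_a$ with $a\in A$ has a nonzero coefficient in $u_A$.

A segment is called *permitted* if, for some nonempty $A$, it lies in $K_A$ and is parallel to $u_A$. Segments of length zero are allowed.

Every point $x$ is joined to the origin by a path $\Gamma(x)$ that consists of $p$ permitted segments and lies in $B(0,C|x|)$. To obtain it, take the least inactive index $l$ and move along $\pm u_{A(x)}$ in the direction that decreases $d_l$. Stop as soon as the active set grows. The distance traveled is at most $C|x|$. After at most $p-1$ such steps all indices are active, and the point is a multiple of $u_{\{1,\dots,p\}}$. One more segment leads to the origin. The path is a measurable function of $x$.

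### 2.2. Averaging over the scale

Let $\mathcal F_\tau$ be the family of normal densities on $\mathbb R^p$ with covariance $\tau^{-2}I_p$ and arbitrary mean. For a bounded measurable function $g$ and a finite measure $\nu$, put
$$\mathcal I(g;f)=-\int g(x)\,v_{J(x)}\cdot\nabla f(x)\,dx,\qquad \nu(f)=\int f\,d\nu,\qquad W(f)=\int\frac{f(x)\,dx}{(1+|x|)^{4p}} .$$

**Lemma 1.** *Assume that there is an $m\ge1$ with the following property. For each $\eta\in(0,1)$ there are a bounded measurable $g$, a finite measure $\nu$ and a constant $C_\eta$ such that, for all $\tau>0$ and $f\in\mathcal F_\tau$,*
$$\mathcal I(g;f)\ge\nu(f)+W(f)-\eta(1+\tau)^mW(f), \tag{2.3}$$
$$\int g^2f\,dx\le C_\eta(1+\tau)^m\{\nu(f)+W(f)\}. \tag{2.4}$$
*Let $M=m+4p+4$. Then, for suitable $\eta,\varepsilon>0$, the correction*
$$h(x,s)=\varepsilon\sqrt s\int_1^\infty r^{1-M}g\Big(\frac{x}{r\sqrt s}\Big)\,dr \tag{2.5}$$
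*gives $\Delta<0$ for all $(\theta,\sigma^2)$.*

**Proof.** The correction is scale equivariant, so we may take $\sigma=1$. Let $T=\sqrt S$, and let $f_\tau\in\mathcal F_\tau$ be the density of $X/\tau$. Since $J$ is scale invariant,
$$E[\tau g(X/\tau)\,v_J\cdot(X-\theta)]=\mathcal I(g;f_\tau).$$
Substitute $\tau=rT$ in (2.5). To bound $h^2$, first apply the Cauchy–Schwarz inequality with $\int_1^\infty r^{-2}dr=1$. This gives
$$E[h\,v_J\cdot(X-\theta)]=\varepsilon\int_0^\infty\alpha(\tau)\,\mathcal I(g;f_\tau)\,d\tau,\qquad 
E[h^2]\le\varepsilon^2\int_0^\infty\beta(\tau)\int g^2f_\tau\,dx\,d\tau,$$
where
$$\alpha(\tau)=\tau^{-1}E[(T/\tau)^{M-1};\,T\le\tau],\qquad \beta(\tau)=\tau E[(T/\tau)^{2M-3};\,T\le\tau].$$
We have $\int\alpha=1/(M-1)$, and $\beta\le\alpha$ on $(0,1]$. On $[1,\infty)$ we have $c\tau^{-M}\le\alpha\le C\tau^{-M}$ and $\beta\le C\tau^{4-2M}$. Thus $(1+\tau)^m\beta\le C\alpha$ everywhere.

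The quantity $W(f_\tau)=E(1+|X|/\tau)^{-4p}$ increases with $\tau$ and is at most $(1+\tau)^{4p}W(f_1)$. Hence
$$\int\alpha(\tau)(1+\tau)^mW(f_\tau)\,d\tau\le CW(f_1)\le C_0\int\alpha(\tau)W(f_\tau)\,d\tau,$$
where $C_0\ge1$ depends on neither $\theta$ nor $\eta$. Take $\eta=1/(2C_0)$. From (2.1), (2.3) and (2.4),
$$\Delta\le(CC_\eta\varepsilon^2-\varepsilon)\int_0^\infty\alpha(\tau)\{\nu(f_\tau)+W(f_\tau)\}\,d\tau .$$
The integral is positive, and it is finite because $f_\tau\le C\tau^p$. Any $\varepsilon<1/(CC_\eta)$ will do. ■

The next lemma bounds a normal density locally, uniformly in its mean. Write $\bar f(y)=\int_{B(y,1)}f\,dx$.

**Lemma 2.** *Let $q\ge1$ be an integer and $m=p+q+1$. If $f\in\mathcal F_\tau$ and $|x-y|\le r\le1/2$, then*
$$\|D^{q+1}f(x)\|\le C(1+\tau)^m\bar f(y),\qquad f(x)\le3f(y)+Cr^q(1+\tau)^m\bar f(y),$$
*where $C$ depends only on $p$ and $q$.*

**Proof.** Let $x_0$ be the mean of $f$, and put $\xi=\tau^2|x-x_0|$ and $\delta=1/(2+2\tau)$. On a fixed fraction of the ball $B(x,\delta)\subset B(y,1)$, the density is at least $f(x)\exp(\delta\xi/2-1/8)$. Since $\tau+\xi\le(1+\delta\xi)/\delta$, it follows for every integer $j\ge0$ that
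$$(\tau+\xi)^jf(x)\le C_j(1+\tau)^{p+j}\bar f(y).$$
The first inequality now follows from $\|D^jf(x)\|\le C_j(\tau+\xi)^jf(x)$.

If $r(\tau+\xi)\le1$, then $f(y)\ge f(x)\exp(-r\xi-r^2\tau^2/2)\ge f(x)/3$. Otherwise $f(x)\le r^q(\tau+\xi)^qf(x)$. This proves the second inequality. ■

### 2.3. Solution of the inequalities by a random path

**Proposition 1.** *Assume that there are random points $y_0,y_1,\dots$ and nonrandom constants $C>0$ and $\Lambda,\lambda>1$ such that, almost surely, every segment $I_j=[y_{j-1},y_j]$ is permitted, $|y_j|\le C\Lambda^j$ and $|y_j|\to\infty$. Assume also that the lengths $|I_j|$ satisfy*
$$E\big[\,|I_j|\,;\ I_j\cap B(z,1)\ne\emptyset\,\big]\le C\lambda^{-j}\qquad\text{for all }z\in\mathbb R^p\text{ and }j\ge1. \tag{2.6}$$
*Then the assumption of Lemma 1 holds.*

**Proof.** Choose $\gamma\in(0,1)$ with $\Lambda^{p\gamma}<\lambda^{1/2}$, and an integer $q\ge4p/\gamma$. Put $m=p+q+1$ and
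$$r(y)=\tfrac12\eta(1+|y|)^{-\gamma}.$$
In this proof only the constants written $C_\eta$ depend on $\eta$. For a fixed measure $\pi$ with $\sup_z\pi(B(z,1))<\infty$, Fubini's theorem gives
$$\int r(y)^q\bar f(y)\,\pi(dy)\le C\eta W(f). \tag{2.7}$$

*Step 1: the correction attached to a segment.* For each index $a$, choose a bounded function $\kappa_a$ that vanishes outside $\operatorname{int}K_{\{a\}}\cap B(0,1)$ and satisfies $\int\kappa_aP\,dx=P(0)$ for all polynomials $P$ of degree less than $q$. It exists by the Riesz representation in the finite-dimensional space of these polynomials, restricted to that set.

Let $I=[y',y'']\subset K_A$ be permitted, and write $y''-y'=\sum_{a\in A}\beta_av_a$. For $0\le t\le1$ put $y(t)=y'+t(y''-y')$ and $r=r(y(t))$, and define
$$G_{I,t}(x)=\sum_{a\in A}\beta_a\,r^{-p}\kappa_a\Big(\frac{x-y(t)}{r}\Big).$$
Since $y(t)$ lies in the convex cone $K_{\{a\}}$, the $a$-th term vanishes unless $J(x)=a$. We therefore expand $v_a\cdot\nabla f$ about $y(t)$ in that term. By Lemma 2,
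$$\Big|\mathcal I(G_{I,t};f)+\frac{d}{dt}f(y(t))\Big|\le C|I|\,r^q(1+\tau)^m\bar f(y(t)). \tag{2.8}$$
Moreover,
$$|G_{I,t}(x)|\le C|I|\,r^{-p}\,1\{|x-y(t)|\le r\}. \tag{2.9}$$

*Step 2: paths to the origin.* Let $W_0=\int(1+|x|)^{-4p}dx$ and
$$g_1=\int(1+|x|)^{-4p}\sum_{I\in\Gamma(x)}\int_0^1G_{I,t}\,dt\,dx .$$
Let $\pi_1$ be arc length on $\Gamma(x)$, integrated over $x$ with the same weight. The path $\Gamma(x)$ has length at most $2p$ inside $B(z,1)$, and it misses this ball unless $1+|x|\ge c(1+|z|)$. Hence
$$\pi_1(B(z,1))\le C(1+|z|)^{-3p}.$$
By (2.9), $|g_1(z)|\le C_\eta(1+|z|)^{-2p}$. Together with (2.7) and (2.8), this yields
$$\mathcal I(g_1;f)\ge W(f)-W_0f(0)-C\eta(1+\tau)^mW(f),\qquad \int g_1^2f\,dx\le C_\eta W(f). \tag{2.10}$$

*Step 3: the path to infinity.* After prefixing the reverse of $\Gamma(y_0)$, we may assume $y_0=0$. Let $\omega$ be the continuous function on $[0,\infty)$ with $\omega(0)=W_0$ and slope $\lambda^{-j/2}$ on $[j-1,j]$. It is bounded. Let $y_j(t)$ parametrize $I_j$ as in Step 1, and define
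$$g_2=E\sum_{j\ge1}\int_0^1\omega(j-1+t)\,G_{I_j,t}\,dt,\qquad 
\nu(f)=E\sum_{j\ge1}\lambda^{-j/2}\int_0^1f(y_j(t))\,dt .$$
The measure $\nu$ is finite. On $I_j$ we have $r^{-p}\le C_\eta\Lambda^{jp\gamma}$, so $g_2$ is bounded by (2.6) and (2.9).

By (2.6), the expected length of the path in a unit ball is bounded uniformly in the center. This allows us to interchange the integrals and to apply (2.7). Integrate by parts along the path, using $f(y_j)\to0$. From (2.8) we obtain
$$\mathcal I(g_2;f)\ge W_0f(0)+\nu(f)-C\eta(1+\tau)^mW(f). \tag{2.11}$$

Put $F_{j,t}(z)=r^{-p}1\{|z-y_j(t)|\le r\}$ with $r=r(y_j(t))$. By (2.9) and the Cauchy–Schwarz inequality,
$$g_2(z)^2\le C\Big(E\sum_j\lambda^{j/2}|I_j|^2\int_0^1F_{j,t}(z)\,dt\Big)\Big(E\sum_j\lambda^{-j/2}\int_0^1F_{j,t}(z)\,dt\Big).$$
A segment has length at most $2$ inside $B(z,1)$. By (2.6), the first factor is therefore at most $C_\eta\sum_j\Lambda^{jp\gamma}\lambda^{-j/2}<\infty$. Integrate the second factor against $f$, and use the second inequality of Lemma 2 and (2.7) with $\pi=\nu$. The result is
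$$\int g_2^2f\,dx\le C_\eta\{\nu(f)+(1+\tau)^mW(f)\}. \tag{2.12}$$

For $g=g_1+g_2$, the terms $W_0f(0)$ in (2.10) and (2.11) cancel. After $\eta$ is replaced by $\eta/C$, the bounds (2.10)–(2.12) give (2.3) and (2.4). ■

## 3. Inadmissibility of the Usual Estimator

A line in the direction $u_A$ meets $K_A$ in a bounded segment when $A$ is mixed. Such a segment connects two smaller cones that carry different permitted directions. We use the two directions to move within a plane, and a third direction to pass between parallel planes.

**Theorem 1.** *Assume that $\Sigma$ is regular and has a mixed set with at most $p-3$ elements. Then, for every $n\ge1$, an estimator $Z_J-h(X,S)$ with $h$ of the form (2.5) has strictly smaller risk than $Z_J$ at every $(\mu,\sigma^2)$. The estimator $Z_J$ is also inadmissible when $\sigma^2$ is known.*

**Proof.** The second assertion follows from the first by averaging over $S$ and applying Jensen's inequality. For the first, we construct the path required in Proposition 1.

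*Step 1: choice of the mixed set.* Let $A$ have the largest size among the mixed sets with at most $p-3$ elements. For $l\notin A$ put
$$w_l=\frac{\bar v_l}{s\,e_{l|A}},$$
where the common sign $s\in\{-1,1\}$ will be fixed below. These vectors form a basis of $V_A^\perp$. By (2.2), for either choice of $s$,
$$e_{l|A+i}=e_{l|A}\Big(1-\frac{w_l\cdot w_i}{|w_i|^2}\Big). \tag{3.1}$$
In particular, adding $i$ to $A$ preserves the sign of $e_{l|A}$ whenever $|w_l|\le|w_i|$.

We now select two indices $k,i\notin A$ such that $e_{k|A}$ differs in sign from all the other $e_{l|A}$.

If $|A|=p-3$, one of the three signs differs from the other two. Let $k$ be its index, and let $i$ be either of the other indices.

If $|A|<p-3$, let $k$ maximize $|w_l|$. Adding $k$ preserves all remaining signs, and $A+k$ is not mixed by the choice of $A$. Thus $k$ is the only index of its sign. Let $i$ maximize $|w_l|$ among the remaining indices. Adding $i$ preserves every sign except possibly that of $k$. Since $A+i$ is not mixed, the sign of $k$ must be reversed. By (3.1),
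$$w_l\cdot w_i<|w_i|^2<w_k\cdot w_i\qquad\text{for all }l\notin A+i+k. \tag{3.2}$$

In both cases, let $s$ be the sign of $e_{i|A}$ and put $u=su_A$. The vectors that tie $A$ are those of the form $y+tu$ with $y\in V_A^\perp$. For $a\in A$ and $l\notin A$,
$$(v_a-v_l)\cdot(y+tu)=s\,e_{l|A}\,(t-w_l\cdot y).$$
Consequently,
$$y+tu\in K_A\iff\max_{l\notin A+k}w_l\cdot y\le t\le w_k\cdot y, \tag{3.3}$$
and an index $l$ is tied with $A$ exactly when $t=w_l\cdot y$.

*Step 2: a planar wedge.* Let $\Pi$ be the plane spanned by $w_i$ and $w_k$, and let
$$Q=\{y\in V_A^\perp:\ w_l\cdot y\le w_i\cdot y\le w_k\cdot y\ \text{ for all }l\notin A+k\}.$$
Suppose that $0\ne y\in\Pi$ and $w_i\cdot y=w_k\cdot y=t$. Then $y+tu$ lies in $V_{A+i+k}$ and ties $A+i+k$, so it is a nonzero multiple of $u_{A+i+k}$. By regularity it ties no further index. Hence, for every $l\notin A+i+k$, the linear forms $(w_k-w_i)\cdot y$ and $(w_i-w_l)\cdot y$ are linearly independent on $\Pi$.

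It follows that $Q\cap\Pi$ is a proper closed subcone of the half-plane $\{y\in\Pi:w_i\cdot y\le w_k\cdot y\}$. It has nonempty interior in $\Pi$. For $|A|=p-3$ this holds because it is defined by two independent forms. For $|A|<p-3$, the vector $w_i$ is an interior point by (3.2).

We may therefore choose a boundary point $y^0$ of $Q\cap\Pi$, relative to $\Pi$, with $w_i\cdot y^0<w_k\cdot y^0$. The set
$$A'=\{l\notin A+k:\ w_l\cdot y^0=w_i\cdot y^0\}$$
contains $i$ and at least one other index. Let $y^1$ be an interior point of $Q\cap\Pi$. Then $y^0,y^1$ form a basis of $\Pi$.

Let $y^2$ be the component of $u_{A\cup A'}$ in $V_A^\perp$. The value $w_l\cdot y^2$ is the same for all $l\in A'$. Also $y^2\notin\Pi$, because $y^2$ has a nonzero coefficient on every $w_l$ with $l\in A'$.

The inequalities defining $Q$ that involve an index outside $A'$ are strict at $y^0$. Hence there is an $\varepsilon_0>0$ such that
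$$t_0y^0+t_1y^1+t_2y^2\in Q\qquad\text{whenever } t_1\ge0\text{ and }0\le t_2\le\varepsilon_0t_0. \tag{3.4}$$

*Step 3: four permitted moves.* Define the linear maps
$$P_-(y)=y+(w_i\cdot y)u,\qquad P_+(y)=y+(w_k\cdot y)u .$$
By (3.3), they send $Q$ into $K_{A+i}$ and $K_{A+k}$ respectively. The vector $P_-(w_i)$ lies in $V_{A+i}$ and ties $A+i$, so it is parallel to $u_{A+i}$. Similarly $P_+(w_k)$ is parallel to $u_{A+k}$, and $P_-(y^2)=u_{A\cup A'}$. For points $y,y'$ of the form (3.4), the following segments are thus permitted:

1. the segment between $P_-(y)$ and $P_+(y)$;
2. $[P_-(y),P_-(y')]$, if $y'-y$ is parallel to $w_i$;
3. $[P_+(y),P_+(y')]$, if $y'-y$ is parallel to $w_k$;
4. $[P_-(y),P_-(y')]$, if $y'-y$ is parallel to $y^2$ and both points have $t_1=0$. This segment lies in $K_{A\cup A'}$.

*Step 4: the random path.* Fix a polygonal path $\mathcal P$ from $y^0$ to $4y^0$ in $\{t_0y^0+t_1y^1:t_0>0,\ t_1\ge0\}$ such that each edge is parallel to $w_i$ or $w_k$, and no edge lies on a line through the origin. To obtain it, enter the open quadrant from each endpoint along one of $w_i,w_k$ that is not parallel to $y^0$. Then join the two new points by a staircase in the open quadrant. All intermediate vertices can be chosen off the lines $\mathbb Rw_i$ and $\mathbb Rw_k$.

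Let $\zeta,b_0,b_1,\dots$ be independent, with $\zeta$ uniform on $[1,2]$ and $b_j$ uniform on $[0,\varepsilon_12^j]$. Take $\varepsilon_1>0$ so small that all points used below satisfy (3.4).

At stage $j\ge0$, traverse $\zeta4^j\mathcal P+b_jy^2$, lifting each edge by move 2 or move 3. Insert move 1 wherever it is needed to connect the lifts and to begin and end on the image of $P_-$. Then use move 4 to go
$$\text{from}\quad P_-(\zeta4^{j+1}y^0+b_jy^2)\quad\text{to}\quad P_-(\zeta4^{j+1}y^0+b_{j+1}y^2).$$
Every stage has the same number of segments, and the vertices of stage $j$ have norm between $c4^j$ and $C4^j$.

Consider a segment of type 1, 2 or 3 in stage $j$. Its projection on $V_A^\perp$ lies in $\zeta4^j\ell+b_jy^2$, where $\ell$ is a fixed line of $\Pi$ that misses the origin. If the segment meets $B(z,1)$, then each of $\zeta4^j$ and $b_j$ lies in an interval of bounded length determined by $z$. This event has probability at most $C8^{-j}$, and the segment has length at most $C4^j$.

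A segment of type 4 has length at most $C2^j$. If it meets $B(z,1)$, then $\zeta4^{j+1}$ lies in an interval of bounded length determined by $z$. This event has probability at most $C4^{-j}$.

In both cases the left side of (2.6) is at most $C2^{-j}$. After the segments are numbered consecutively, Proposition 1 and Lemma 1 apply. ■

## 4. Admissibility of the Usual Estimator

In this section we assume that no set with at most $p-3$ elements is mixed. Sets with $p-2$ elements may still be mixed, and we first show that the connections they create contain no cycle.

### 4.1. Mixed sets with $p-2$ elements

Let $p\ge3$. Let $\mathcal G$ be the graph on $\{1,\dots,p\}$ in which $i$ and $l$ are adjacent when the complement $\{i,l\}^c$ is mixed.

**Lemma 3.** *The graph $\mathcal G$ has no cycle.*

**Proof.** Put $\Omega=\Sigma^{-1}$, $b=\Omega\mathbf 1$ and $\Psi(x)=x^t\Omega x/2-b^tx$. For a nonempty set $D$, let $e(D)$ be the vector with entries $e_{i|D^c}$ for $i\in D$ and zero elsewhere. The block inverse formula shows that its restriction to $D$ is $\Omega_{DD}^{-1}b_D$. Thus $e(D)$ minimizes $\Psi$ among the vectors supported in $D$. For $j\notin D$, the derivative $\partial_j\Psi(e(D))$ is $-e_j(D+j)$ times a positive Schur complement.

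We use the following uniqueness property.

(U) *Given $F\subset D$, there is at most one nonempty $N$ with $F\subset N\subset D$ such that $e_i(N)<0$ for $i\in N\setminus F$ and $e_j(N+j)>0$ for $j\in D\setminus N$.*

Indeed, such an $e(N)$ satisfies the optimality conditions for minimizing the strictly convex function $\Psi$ over the vectors supported in $D$ that are nonpositive on $D\setminus F$. The minimizer is unique, and its support is $N$ by regularity.

By assumption, if $|D|\ge3$, the entries of $e(D)$ on $D$ have one sign. We call $D$ positive or negative accordingly.

Orient an edge of $\mathcal G$ as $a\to j$ when $e=e(\{a,j\})$ satisfies $e_a>0>e_j$. In that case
$$\frac{b_a}{\sqrt{\Omega_{aa}}}-\frac{b_j}{\sqrt{\Omega_{jj}}}
=\Big(1-\frac{\Omega_{aj}}{\sqrt{\Omega_{aa}\Omega_{jj}}}\Big)\big(\sqrt{\Omega_{aa}}\,e_a-\sqrt{\Omega_{jj}}\,e_j\big)>0,$$
so there is no directed cycle.

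Suppose that $D$ is the vertex set of a cycle. Replacing $b$ by $-b$ reverses all signs and arrows and preserves the facts just stated. We may thus assume that $D$ is positive.

The cycle has a *source*, that is, a vertex $a$ whose two edges in the cycle are $a\to j$ and $a\to j'$. For every source, the triple $\{a,j,j'\}$ is negative. Otherwise both $\{a,j\}$ and $\{a,j'\}$ would satisfy (U) within this triple, with $F=\{a\}$.

Hence $D$ has negative subsets with at least three elements. Any maximal one satisfies (U) with $F=\emptyset$, so there is just one maximal such set $N$. It contains all these negative subsets, and in particular every source. Also $N\ne D$.

Start from a vertex outside $N$ and follow arrows backward along the cycle until a source is reached. On the way we find an arrow $a\to j$ with $a\in N$ and $j\notin N$. Every triple in $D$ that contains $j$ is positive. Therefore both $\{a,j\}$ and $N$ satisfy (U) with $F=\{a\}$, which is a contradiction. ■

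Let $H_l=K_{\{l\}^c}$. These sets are half-planes, and any two of them meet exactly in their common boundary line $K_{\{1,\dots,p\}}$. For $A=\{i,l\}^c$, the cone $K_A$ is a three-dimensional wedge with faces $H_i$ and $H_l$.

**Lemma 4.** *There is a function $\phi\ge0$ on $\bigcup_{|A|=p-2}K_A$ that is Lipschitz on each $K_A$, is constant in the direction $u_A$ within $K_A$, and satisfies $\phi(y)\ge c|y|$ on $\bigcup_lH_l$.*

**Proof.** Let $A=\{i,l\}^c$. In the direction $u_A$, the gaps $d_i,d_l$ change at the nonzero rates $e_{i|A},e_{l|A}$. If $A$ is mixed, $K_A$ is a union of parallel segments with one end on each face. They define a linear bijection from $H_i$ to $H_l$ that fixes the common line. If $A$ is not mixed, $K_A$ is a union of parallel half-lines, each of which meets $H_i\cup H_l$ only at its endpoint.

In each tree of $\mathcal G$ choose one vertex $l$, and put $\phi(y)=|y|$ on $H_l$. Transport this function along the edges of the tree by the linear bijections. By Lemma 3, each half-plane receives exactly one definition. On each of them $\phi$ is the restriction of a norm, and all definitions agree on the common line.

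Extend $\phi$ to each $K_A$ by keeping it constant in the direction $u_A$. Distinct wedges meet only in the half-planes, so the extensions are consistent. Each extension is Lipschitz, because the projection along $u_A$ onto the faces can be taken piecewise linear and continuous. ■

### 4.2. The admissibility theorem

**Theorem 2.** *Assume that $\Sigma$ is regular and has no mixed set with at most $p-3$ elements. Then $Z_J$ is admissible, both for unknown $\sigma^2$ with any $n\ge1$ and for known $\sigma^2$.*

**Proof.** We use the method of Blyth (1951), in the form given by Brown and Hwang (1982). By convexity of the loss it suffices to consider nonrandomized competitors, and by rescaling we may take $\sigma=1$. We show that if $\Delta\le0$ for all $\theta$, then $h=0$ almost everywhere.

*Step 1: reduction to an energy estimate.* If $\Delta\le0$, the competitor has finite risk, and (2.1) gives
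$$E_\theta h^2\le2E_\theta[h\,v_J\cdot(X-\theta)].$$
In particular, $E_\theta h^2$ is bounded in $\theta$. Let $U(\theta)$ be Lipschitz with compact support. Multiply by $U^2$, integrate by parts in $\theta$, and apply the Cauchy–Schwarz inequality:
$$\int U^2E_\theta h^2\,d\theta\le-4\int U\,E_\theta[h\,v_J\cdot\nabla U(\theta)]\,d\theta
\le4\Big(\int U^2E_\theta h^2\,d\theta\Big)^{1/2}\mathcal E(U)^{1/2}.$$
Here
$$\mathcal E(U)=\sum_{l=1}^p\int(v_l\cdot\nabla U)^2\exp\{-c\,d_l(\theta)^2\}\,d\theta ,$$
and we have used the normal tail bound $P_\theta(J=l)\le\exp\{-c\,d_l(\theta)^2\}$. It is therefore enough to find functions $U$ that equal one on $B(0,1)$ and have arbitrarily small $\mathcal E(U)$.

Let $\chi(t)=\min\{1,(2-t)_+\}$. For $p\le2$, the function $U=\chi(\log^+|\theta|/\log L)$ has $\mathcal E(U)\to0$ as $L\to\infty$. From now on $p\ge3$.

*Step 2: coordinates.* For $1\le|A|\le p-3$, let $\tilde u_A$ be $u_A$ multiplied by the common sign of the $e_{l|A}$. Then $\tilde u_A\in K_A$, and $d_l(\tilde u_A)=|e_{l|A}|$ for $l\notin A$. To each chain $\emptyset=A_0\subset A_1\subset\dots\subset A_{p-2}$ with $|A_j|=j$, attach the cell of points
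$$\theta=y+\sum_{j=1}^{p-3}t_j\tilde u_{A_j},\qquad y\in K_{A_{p-2}},\quad t_j\ge0 .$$
The element of $A_1$ is active at every summand, so on this cell
$$d_l(\theta)=d_l(y)+\sum_{j\le p-3:\ l\notin A_j}t_j|e_{l|A_j}| . \tag{4.1}$$

Starting from any $\theta$, move with velocity $-\tilde u_A$, where $A$ is the current active set, until at least $p-2$ indices are active. The active set only grows. This shows that the cells cover $\mathbb R^p$. By (4.1), $t_j$ is the time this motion spends with exactly $j$ active indices, and $y$ is its endpoint. Thus $t_j$ and $y$ are functions of $\theta$ that do not depend on the choice of cell.

By regularity, $u_{A_1},\dots,u_{A_j}$ form a basis of $V_{A_j}$, and no nonzero vector of $V_{A_{p-3}}$ ties $A_{p-2}$. Hence $(t_1,\dots,t_{p-3},y)$ are linear coordinates on each cell. When $\theta$ moves in the direction $v_l$ within a cell,

- $t_j$ is constant if $l\in A_{j-1}$;
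- $y$ is constant if $l\in A_{p-3}$;
- $y$ moves parallel to $u_{A_{p-2}}$ if $l\in A_{p-2}$, so that $\phi(y)$ is constant.

*Step 3: the test function.* For large $L,L_1,\dots,L_{p-2}$ put
$$U(\theta)=\chi\Big(\frac{\log^+\phi(y)}{\log L}\Big)\,\chi\Big(\frac{|y|}{L_{p-2}}\Big)\prod_{j=1}^{p-3}\chi\Big(\frac{t_j}{L_j}\Big).$$
This function is Lipschitz on each of the finitely many closed convex cells, and hence on $\mathbb R^p$. It has compact support and equals one on $B(0,1)$. Fix a cell and write $A=A_{p-2}$. We bound the contribution to $\mathcal E(U)$ from the derivative of each factor.

For the first factor, only indices $l\notin A$ contribute. By (4.1), integration over all the $t_j$ gives a constant. A point $y\in K_A$ is within distance $Cd_l(y)$ of the face $\{d_l=0\}$, so Lemma 4 gives $|y|\le C\{\phi(y)+d_l(y)\}$. The level sets of $d_l$ in $K_A$ are two-dimensional. Therefore
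$$\int_{K_A}1\{\phi(y)\le r\}\exp\{-c\,d_l(y)^2\}\,dy\le Cr^2\qquad(r\ge1).$$
Summing over dyadic ranges of $\phi$, we find that the contribution is at most
$$\frac{C}{(\log L)^2}\int_{K_A}\frac{1\{L\le\phi(y)\le L^2\}}{\phi(y)^2}\exp\{-c\,d_l(y)^2\}\,dy\le\frac{C}{\log L}.$$

For the second factor, only $l\notin A_{p-3}$ contribute, and the $t_j$ again integrate to a constant. By Lemma 4, the set $\{y\in K_A:\phi(y)\le L^2\}$ lies within distance $CL^2$ of the line $\mathbb Ru_A$. Its part with $|y|\le2L_{p-2}$ has volume at most $CL^4L_{p-2}$. The contribution is thus at most $CL^4/L_{p-2}$.

For the factor containing $t_j$, only $l\notin A_{j-1}$ contribute. By (4.1), the variables $t_1,\dots,t_{j-1}$ integrate to a constant. The contribution is at most
$$\frac{C}{L_j}\,L_{p-2}^3\prod_{i=j+1}^{p-3}L_i .$$

Choose first $L$, and then $L_{p-2},L_{p-3},\dots,L_1$ in this order. All contributions can then be made arbitrarily small. ■

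Theorems 1 and 2 together establish (1.1).

## 5. Explicit Conditions and Examples

For one regressor, $c_{i|\{a\}}=\Sigma_{ia}/\Sigma_{aa}$. If $\Sigma=(\rho_{ij})$ is a correlation matrix, this is less than one, and
$$c_{i|\{a,b\}}=\frac{\rho_{ia}+\rho_{ib}}{1+\rho_{ab}} .$$
The criterion therefore takes the following form in low dimensions.

**Corollary 1.** *Assume that $\Sigma$ is regular.*

(a) *If $p\le3$, or if $p=4$ and the variances are equal, then $Z_J$ is admissible.*

(b) *If $p=4$, then $Z_J$ is inadmissible if and only if $\Sigma_{ia}<\Sigma_{aa}<\Sigma_{ka}$ for some distinct $a,i,k$.*

(c) *If $p=5$ and $\Sigma$ is a correlation matrix, then $Z_J$ is inadmissible if and only if*
$$\rho_{ia}+\rho_{ib}<1+\rho_{ab}<\rho_{ka}+\rho_{kb}$$
*for some distinct $a,b,i,k$. For correlation matrices with $p>5$, this condition remains sufficient.*

**Example 1 (Comparisons with a common control).** Let $\Sigma=\operatorname{diag}(s_1,\dots,s_p)+s_0\mathbf 1\mathbf 1^t$, with $s_0\ge0$ and all other $s_i>0$. With $w=\sum_{a\in A}s_a^{-1}$, we have $c_{i|A}=s_0w/(1+s_0w)<1$. The matrix is regular and has no mixed set. Hence $Z_J$ is admissible for every $p$, whatever the group sizes are. ■

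**Example 2 (Autoregressive errors).** Let $\Sigma_{ij}=\rho^{|i-j|}$ with $|\rho|<1$. By the Markov property, only the nearest element of $A$ on each side of $i$ enters the regression. Thus $c_{i|A}$ has the form $\rho^j$ or $(\rho^j+\rho^k)/(1+\rho^{j+k})$, with $j,k\ge1$. Both are less than one, since $(1-\rho^j)(1-\rho^k)>0$. Hence $Z_J$ is admissible for every $p$ and $\rho$. ■

**Example 3 (Smooth errors).** Let $\Sigma_{ij}=\rho^{(i-j)^2}$, with $p\ge5$ and $0.55\le\rho<1$. The set $\{1,3\}$ is mixed, because
$$c_{5|\{1,3\}}=\frac{\rho^{16}+\rho^4}{1+\rho^4}<1<\frac{2\rho}{1+\rho^4}=c_{2|\{1,3\}} .$$
Each $\det(\Sigma_{AA})e_{i|A}$ is a polynomial in $\rho$ with integer coefficients and constant term one. It has finitely many roots, and its rational roots are reciprocals of integers. Hence $Z_J$ is inadmissible for all but finitely many $\rho\in[0.55,1)$, and for every rational $\rho$ in this interval. For these values the observed height of the peak can be uniformly improved, in contrast with Example 2. ■

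**Example 4 (Four observations).** Let
$$\Sigma=\begin{pmatrix}1&2&0&0\\2&5&0&0\\0&0&1&0\\0&0&0&1\end{pmatrix}.$$
Every $c_{i|A}$ equals $0$, $2/5$ or $2$, so $\Sigma$ is regular. The set $\{1\}$ is mixed, and $Z_J$ is inadmissible. If the fourth observation is removed, the largest of the remaining three is admissible by Corollary 1(a). Thus the addition of one independent competitor can destroy admissibility. ■
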